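# THE STABILITY CEILING DECIDES WHETHER AND WHERE GRADIENT DESCENT CONVERGES: FROM RIDGE TO LASSO IN THE LEARNING RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent at rate $\eta$ generically stops only at interpolants of sharpness at most $2/\eta$. Accounts of large learning rates start from this ceiling and typically assume that training converges, that it stops at the ceiling, and that the result is a regularized estimator. We prove all three for deterministic gradient descent at a constant rate, on the squared loss with a clipped residual. For diagonal networks the ceiling is essentially the only obstruction: on any data, and from an arbitrarily sharp initialization, training converges whenever some interpolant lies below it. For any smooth network with one unstable mode and a small clipping threshold, we identify the limit. For a diagonal head with a memorizing tail, this limit lies on a regularization path whose two ends are ridge regression with a ridge proportional to $\eta$ and the Lasso with radius $1/\eta$. As a consequence, a large rate can interpolate noisy labels with vanishing test error while gradient flow from the same initialization fails at every stopping time.

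## 1 INTRODUCTION

Anonymous (2027) report that test error can descend twice as the learning rate grows. The first dip comes from early stopping. At the second, the network fits its noisy labels and still improves on gradient flow (GF). They attribute this to the stability ceiling (Wu et al., 2018). In their account the ceiling caps the *coherent mode* of the tangent kernel, in which all outputs move together. This shrinks the learned *head* of the network and leaves the noise to a *tail* that does not affect new inputs.

Three steps of that account are assumed. Their Theorem 4.1 starts from a run of gradient descent (GD) that has converged. Their Proposition B.7(c) assumes that GD stops where steepest descent of the sharpness first meets the ceiling. Their ridge formula assumes that the trained network is the interpolant of its own kernel. The first step is already difficult, because the descent lemma fails at the rates of interest.

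We supply these steps after one change to the algorithm: the residual is clipped at a threshold $\tau$. The update is then GD on a Huber loss, which has the same interpolants, ceiling and GF orbits as the squared loss. No noise is injected. We make three **contributions**.

- **Whether GD converges.** For diagonal networks the ceiling is sufficient as well as necessary, up to a factor that tends to one as $\tau\to0$. The data, the initial sharpness and the number of unstable modes are arbitrary. The proof also covers homogeneous networks of any depth with a tail (Theorem 3.1).
- **Where it stops.** As $\tau\to0$, the final sharpness tends to the ceiling. With one unstable mode, the first-contact assumption above holds for every smooth architecture (Theorem 4.1).
- **What it computes.** The learning rate selects a point on a path from ridge regression to the Lasso. The second dip can be consistent when no stopping time of GF is, and it can attain the minimax rate of sparse regression (Theorems 5.1 and 5.2).

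### 1.1 RELATED WORK

Convergence beyond the edge of stability (Cohen et al., 2021) is known for special factorization problems (Wang et al., 2021), for one example with a Lipschitz loss (Ahn et al., 2023; Song & Yun, 2023), and locally near flat minima (MacDonald & Vidal, 2026). It is also known for classification losses, whose curvature vanishes during training (Wu et al., 2023; Tarmoun et al., 2026). Weight-norm arguments control catapults while the sharpness stays below $4/\eta$ (Lewkowycz et al., 2020; Meltzer & Liu, 2023). Our potential starts from the weight norm and from the relative entropy used at small steps (Amid & Warmuth, 2020; Even et al., 2023). The new ingredient is to *subtract* a multiple of the loss, which removes every condition on the current sharpness.

Arora et al. (2022) show that perturbed normalized GD, and GD on the square root of the loss, descend the sharpness along the interpolants over finite horizons. We use their limit-map calculation, which builds on Li et al. (2022). We add convergence, the stopping point, and an argument that needs no perturbation. Central flows describe unclipped GD at the edge (Cohen et al., 2024; Berthier, 2026).

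For diagonal networks, Woodworth et al. (2020) identify the bias of GF. Nacson et al. (2022) show that stable interpolants of uncentered data have small $\ell_1$ norm. Even et al. (2023) show that a convergent run acts like GF from a smaller, trajectory-dependent initialization; see also Sanyal et al. (2026). We prove convergence above the edge and determine that initialization. Pillaud-Vivien et al. (2022) obtain a weighted Lasso from injected label noise. Zhou & Ge (2023) obtain benign overfitting by combining a linear model with a diagonal network at small initialization. Here the learning rate alone has this effect, and it does so from arbitrarily large initializations.

## 2 SETUP AND QUESTIONS

### 2.1 Setup

On $\mathbb R^n$ we use $\langle a,b\rangle=\frac1n\sum_ia_ib_i$ and its norm $\|\cdot\|$. Parameters and coefficients carry the Euclidean norm $|\cdot|$ and the $\ell_1$ norm $|\cdot|_1$.

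Let $r(\theta)=f_\theta(X)-y$ be the residual and $\mathcal L=\frac12\|r\|^2$. The Jacobian $J$ of $r$ is assumed locally Lipschitz. Write $J^*=J^\top/n$ and $\mathcal K=JJ^*$, which is the tangent kernel matrix divided by $n$. Its largest eigenvalue $\lambda(\theta)$ is the *sharpness*, and its second eigenvalue is $\lambda_2(\theta)$. An *interpolant* has $r=0$, and it is *stable* if $\eta\lambda\le2$.

**Training.** We run

$$\theta_{t+1}=\theta_t-\eta J_t^*p_t,\qquad p_t=c_tr_t,\qquad c_t=\min\{1,\tau/\|r_t\|\}.\tag{1}$$

This is GD on $H(r)$, which equals $\frac12\|r\|^2$ for $\|r\|\le\tau$ and $\tau\|r\|-\tau^2/2$ otherwise. The function $H$ is convex and even, and

$$0\le H(r)\le\tau\|r\|,\qquad\|p_t\|\le\tau,\qquad\|p_t\|^2\le\langle p_t,r_t\rangle.\tag{2}$$

A run of plain GD on $\mathcal L$ whose residual norm never exceeds $\tau$ is a run of (1).

**Head and tail.** Several results concern networks with $\theta=(w,\xi)$ and

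$$f_\theta(X)=h_w(X)+z,\qquad z=\sqrt{\kappa n}\,\xi\in\mathbb R^n.$$

The tail $z$ adds $\kappa I$ to $\mathcal K$ and outputs zero at new inputs, as in the idealization (A2) of Anonymous (2027). When $\kappa=0$ there is no tail and we omit $\xi$.

A *homogeneous head* satisfies $h_{cw}=c^Lh_w$ for $c>0$, with $L\ge2$. Examples are matrix factorizations, deep linear networks, and bias-free squared-ReLU networks of any depth.

A *diagonal head* has $d$ features with training values $\phi_j\in\mathbb R^n$, and

$$h_w(X)=\Phi\beta=\sum_j\beta_j\phi_j,\qquad\beta_j=\tfrac12(u_j^2-v_j^2).$$

A rotation of $(u_j,v_j)$ writes $\beta_j$ as a product of two weights without changing GD. We put

$$m_j=u_j^2+v_j^2\ge2|\beta_j|,\qquad\gamma=\eta\tau\max_j\|\phi_j\|,$$

so that $\mathcal K=\sum_jm_j\phi_j\langle\phi_j,\cdot\rangle+\kappa I$.

### 2.2 What the ceiling leaves open

The necessity of the ceiling follows from a standard argument (Panageas & Piliouras, 2017), which we adapt to (1).

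**Lemma 2.1.** *Fix $\tau$. For all $\eta$ outside a countable set, the initializations from which (1) converges to an unstable interpolant form a Lebesgue-null set. For a diagonal head with $n\ge2$, $\gamma<1$ and $0<\eta\kappa<1$, no rate is exceptional.*

**Question 1:** When does GD converge above the edge? (Section 3)

**Question 2:** At which stable interpolant does it stop? (Section 4)

**Question 3:** Which estimator is that, and how well does it predict? (Section 5)

## 3 WHEN DOES GD CONVERGE ABOVE THE EDGE?

For a diagonal head and an interpolant $\theta^\circ$, define

$$D(\theta)=\sum_j\big[\psi(u_j,u_j^\circ)+\psi(v_j,v_j^\circ)\big]+|\xi-\xi^\circ|^2,\qquad\psi(a,b)=\tfrac12\Big(a^2-b^2-b^2\log\frac{a^2}{b^2}\Big)\ge0,$$

with $\psi(a,0)=a^2/2$.

**Theorem 3.1 (The ceiling is sufficient).**

*(a) Take a diagonal head with any features, any labels, any $\kappa\ge0$, and $\gamma<1$. Suppose some interpolant satisfies*

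$$\eta\lambda(\theta^\circ)<2(1-\gamma)^2.$$

*Then (1) converges to an interpolant from every initialization whose $u_j,v_j$ are nonzero. Moreover,*

$$\eta\sum_{t\ge0}\langle p_t,r_t\rangle\le\frac{D(\theta_0)}\delta,\qquad\delta=1-\gamma-\frac{\eta\lambda(\theta^\circ)}{2(1-\gamma)}>0.\tag{3}$$

*(b) Take a homogeneous head and $0<\eta\kappa<2$. For every bounded set of initializations there is $\tau_0>0$ such that, for $\tau\le\tau_0$, iteration (1) converges to an interpolant from all of them.*

Let $\lambda_{\rm flat}$ be the least sharpness of an interpolant. Part (a) and Lemma 2.1 place the threshold for convergence between $2(1-\gamma)^2/\lambda_{\rm flat}$ and $2/\lambda_{\rm flat}$. Neither the initialization nor the GF solution enters these bounds.

For plain GD, part (a) gives an alternative: a run either converges or has a residual spike above $\tau$.

The proof shows that $D-\eta H/(2-\gamma)$ never increases, however the loss oscillates. Because the loss is even, a step longer than the one that reflects $r$ to $-r$ must raise the loss. The excess step lengths therefore telescope.

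## 4 WHERE DOES GD STOP?

In this section $f_\theta$ is any network that is $C^\infty$ in $\theta$, such as a SiLU MLP. Suppose GF from $\theta_{\rm init}$ converges to an interpolant $\theta_F$ at which $\mathcal K$ is invertible. Let $\Lambda_F=\lambda(\theta_F)$ and $\eta_c=2/\Lambda_F$.

Let $P$ be the orthogonal projector onto $\ker J$. Following Anonymous (2027), the *transport* is the curve of interpolants

$$\vartheta'(s)=-P\nabla\lambda(\vartheta(s)),\qquad\vartheta(0)=\theta_F.$$

**Theorem 4.1 (GD stops at first contact).** *Fix $\eta$. There are $C,\tau_0>0$ such that the following holds for every $\tau\le\tau_0$ and every $\theta_0$ within distance $\tau$ of $\theta_{\rm init}$.*

*(a) If $\eta<\eta_c$, then (1) converges to an interpolant within $C\tau$ of $\theta_F$.*

*(b) If $\eta>\eta_c$, and the hypotheses of Theorem 3.1(a) or (b) hold at $\theta_{\rm init}$ for small $\tau$, then*

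$$\lambda(\theta_\infty)\ge2/\eta-C\sqrt\tau.$$

*(c) Let $\eta>\eta_c$. Suppose the transport first reaches $\lambda=2/\eta$ at time $s_*$, and that $\mathcal K$ is invertible and $\lambda_2<2/\eta$ on $\vartheta([0,s_*])$. Then (1) converges to an interpolant $\theta_\infty$. If it is stable, then*

$$|\theta_\infty-\vartheta(s_*)|\le C\sqrt\tau.$$

By Lemma 2.1, part (b) generically pins the final sharpness to $[2/\eta-C\sqrt\tau,\,2/\eta]$, with any number of unstable modes.

Part (c) needs neither homogeneity nor a tail. Its hypotheses hold for all $\eta$ slightly above $\eta_c$ whenever $\Lambda_F$ is simple and $P\nabla\lambda(\theta_F)\ne0$. Thus the conditional onset law of Anonymous (2027, Proposition B.7(c)) holds for (1) in the limit $\tau\to0$.

## 5 WHAT DOES THE LEARNING RATE COMPUTE?

From now on the head is diagonal, $n\ge2$ and $\kappa>0$. The reference initialization $\theta_{\rm init}$ has $u_j=v_j=\sqrt\alpha$ and $\xi=0$.

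### 5.1 A path from ridge to Lasso

A coherent mode appears when the features share a nonzero mean. We assume that, up to an error $\chi$, they have mean one and variance one and are uncorrelated:

$$|\langle\phi_j,\mathbf 1\rangle-1|\le\chi,\qquad|\langle\phi_i,\phi_j\rangle-1-\delta_{ij}|\le\chi.\tag{4}$$

**Theorem 5.1 (The learning rate is a regularization parameter).** *Assume (4), $\eta>\eta_c$, and*

$$\epsilon:=\eta\big(\|y\|+\alpha+\kappa+\chi\Lambda_F\big)\le1/100.$$

*Then Theorem 4.1(c) applies, and the head $\hat\beta$ of the contact point has the following properties.*

*(a) Path. It minimizes*

$$\tfrac12\|y-\Phi\beta\|^2+\frac\kappa2\sum_j\int_0^{\beta_j}\operatorname{arsinh}(b/\alpha_j)\,db,\qquad\alpha_j=\alpha e^{-\omega_j},\tag{5}$$

*where $\omega_j\ge0$,*

$$\min_j\omega_j\ge(1-24\epsilon)\max_j\omega_j,\qquad\Big|\eta\sum_j\sqrt{\hat\beta_j^2+\alpha_j^2}-1\Big|\le4\epsilon.$$

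*(b) Ridge. If $\|y\|\le\kappa$, it minimizes $\|y-\Phi\beta\|^2+\sum_j\varrho_j\beta_j^2$, where, with an absolute implied constant,*

$$\varrho_j=\frac{\kappa d\,\eta}2\exp O\big(\epsilon\log(2d)+\|y\|^2/\kappa^2\big).$$

*(c) Lasso. It satisfies $|\hat\beta|_1\le(1+4\epsilon)/\eta$. For every $b$ with $|b|_1\le(1-28\epsilon)/\eta$,*

$$\|y-\Phi\hat\beta\|^2+\|\Phi(\hat\beta-b)\|^2\le\|y-\Phi b\|^2+\kappa\Big(\alpha d+\frac1\eta\log_+\frac4{\eta\alpha}\Big).\tag{6}$$

Part (b) derives, in this model, the linear growth of the ridge that Anonymous (2027) obtain under assumptions on the trained network. Part (c) describes a regime that no ridge formula covers. With a weak tail, the head solves $\ell_1$-constrained least squares at radius $(1+O(\epsilon))/\eta$, and the tail stores the residual.

### 5.2 Implications for double descent

Let the features be the coordinates of $x\sim\mathcal N(\mathbf 1,I_d)$. Let $y_i=\beta^*\!\cdot x_i+\varepsilon_i$, where $\beta^*$ is $k$-sparse with $|\beta^*|=1$, and the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ with $\sigma\ge1$ fixed. The clean test risk is $\mathcal R=\mathbb E_x((\beta-\beta^*)\cdot x)^2$. Put $\ell=\sqrt{(\log d)/n}$.

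**Theorem 5.2 (A second dip with vanishing risk).** *Let $n\to\infty$ with $d\ge2n$ and $k\ell^2\to0$. The following hold with probability tending to one over the data, with constants independent of $n$.*

*(a) Large rates. Let $\alpha>0$ be arbitrary, let $\kappa$ be small enough in terms of $(n,d,\alpha)$, and let*

$$\ell\le\eta\le\frac1{20\sqrt k},\qquad\tau\le\frac1{8\eta}.$$

*From almost every point within $\min\{1,\sqrt\alpha/2\}$ of $\theta_{\rm init}$, iteration (1) converges to an interpolant with*

$$\mathcal R\le C\,(k\eta^2+\ell/\eta).$$

*(b) Gradient flow. Let $\sum_j\beta_j^*=0$ and $\kappa\le1$, and let $\alpha$ be large enough in terms of $(n,d)$. Then GF from $\theta_{\rm init}$ has $\mathcal R\ge1-n/d-o(1)$ at all times. If $d=2n$, its risk starts at $1$, falls below $1-c$, and ends above $1-o(1)$.*

*(c) Optimal rate. Let $\log d=O(\log n)$, $\alpha=1/d$, and $1/\eta=|\beta^*|_1+A\sqrt{\log d}$ for a large constant $A$. Take $\kappa$, and then $\tau$, small enough. From almost every point within $\tau$ of $\theta_{\rm init}$, iteration (1) converges to an interpolant with*

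$$\mathcal R\le C\,\frac{(k+\sqrt n)\log d}n.$$

Parts (a) and (b) give double descent at a fixed budget. Take $d=2n$, start at a random point close enough to $\theta_{\rm init}$, and let the number of steps $T$ be large. Rates of order $1/T$ trace the GF orbit. As the rate grows, the risk therefore falls from $1$ to a first dip no lower than $\frac12-o(1)$, and then rises above $1-o(1)$. At $\eta=(\ell/k)^{1/3}$ it falls again, to $O((k\ell^2)^{1/3})=o(1)$.

The clipping threshold here can be $1/(8\eta)\to\infty$, while $\|y\|=O(1)$. It then acts only on very large spikes. When $d\gg n$ the separation is stronger: GF learns nothing at any stopping time, and the large rate needs only $n\gg k\log d$.

The bound in (c) has the minimax order when $\sqrt n\le k\le d^{1-c}$ (Raskutti et al., 2011).

## 6 DISCUSSION AND LIMITATIONS

The flattest interpolant decides whether a diagonal network trains. The first contact of the transport with the ceiling decides where a smooth network with one unstable mode stops. When that mode is coherent, the transport shrinks all features at nearly the same rate, so it is a regularization path. The second dip can then do more than reduce variance: it can select the relevant features after an initialization at which GF selects none.

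**Limitations.**

- Some safeguard such as clipping is needed, since plain GD diverges from sufficiently sharp initializations (Lewkowycz et al., 2020). Theorems 3.1(a) and 5.2(a) allow an explicit, large threshold. Theorems 3.1(b), 4.1 and 5.2(c) need a small one, and we do not claim them for plain GD.
- The identification with ridge and Lasso is for diagonal heads with an idealized tail. It does not cover hidden directions that move.
- Theorem 5.2(b) concerns large initializations. From small ones, early stopping can also find sparse predictors (Vaškevičius et al., 2019).
- We do not study transfer across widths.

## A APPENDIX OVERVIEW

Sections B.1–B.5 prove Lemma 2.1 and Theorems 3.1, 4.1, 5.1 and 5.2, in that order. Beyond textbook facts, they use two cited results, each stated where it is needed: smoothness of the GF limit map, and a restricted eigenvalue bound for Gaussian matrices. We write $\Delta\theta_t=\theta_{t+1}-\theta_t$ and $H_t=H(r_t)$.

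## B THEORY AND PROOFS

### B.1 The ceiling is necessary (Lemma 2.1)

*Preimages.* The update map $G$ is locally Lipschitz. Almost everywhere $DG=I-\eta A(\theta)$, where $A$ does not depend on $\eta$. Each $\theta$ lies in at most $\dim\theta$ of the sets $\{\det(I-\eta A)=0\}$, so only countably many of these sets have positive measure. For every other $\eta$, the area formula shows that preimages of null sets under $G$ are null.

In the diagonal case we check directly that $\det DG\ne0$ almost everywhere.

- On $\{\|r\|<\tau\}$ the determinant is a polynomial. It equals $(1-\eta\kappa)^n$ at $u=v=0$, $z=y$.
- On $\{\|r\|>\tau\}$ it is the restriction of an analytic function on the connected set $\{r\ne0\}$. At a point with $u=v=0$ and $\|r\|>\tau$, the matrix $DG$ is block diagonal with eigenvalues at least $\min\{1-\gamma,1-\eta\kappa\}>0$.
- The set $\{\|r\|=\tau\}$ is null.

*Trapped sets.* Let $\theta_*$ be an unstable interpolant. Since $r(\theta_*)=0$, on a small ball around $\theta_*$ the map $G$ differs from its linearization by a map with arbitrarily small Lipschitz constant. The linear part $I-\eta J^*J$ is symmetric. Its eigenvalue $1-\eta\lambda<-1$ strictly dominates all the others in modulus.

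Split the difference of two orbits as $a+b$, with $a$ in the dominant eigenspace and $b$ orthogonal to it. If $|a|\ge|b|$, this persists while both orbits stay in the ball, and $|a|$ grows geometrically. Hence the points that stay in the ball forever lie on a Lipschitz graph of positive codimension, which is null. Cover the unstable interpolants by countably many such balls and take all iterated preimages of their trapped sets. ∎

### B.2 The ceiling is sufficient (Theorem 3.1)

**Lemma B.1 (Reflection inequality).** *Suppose the gradient of $\theta\mapsto\eta\langle p_t,r(\theta)\rangle$ is $\gamma$-Lipschitz on the segment $[\theta_t,\theta_{t+1}]$, with $\gamma<2$. Then*

$$\tfrac12|\Delta\theta_t|^2\le\frac\eta{2-\gamma}\big(2\langle p_t,r_t\rangle+H_{t+1}-H_t\big).$$

*Proof.* The update is a unit gradient step on that function, so

$$(1-\gamma/2)|\Delta\theta_t|^2\le\eta\langle p_t,r_t-r_{t+1}\rangle.$$

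Evenness and convexity give

$$H_{t+1}=H(-r_{t+1})\ge H_t-\langle p_t,r_{t+1}+r_t\rangle.$$

Use the second inequality to bound $-\langle p_t,r_{t+1}\rangle$ in the first. ∎

**Diagonal head.** Put $g_j=\eta\langle\phi_j,p_t\rangle$, so that $|g_j|\le\gamma$. The update is

$$u_j\leftarrow u_j(1-g_j),\qquad v_j\leftarrow v_j(1+g_j),\qquad z\leftarrow z-\eta\kappa p_t.$$

No $u_j$ or $v_j$ ever vanishes. The nonzero Hessian eigenvalues of the function in Lemma B.1 are among the $\pm g_j$, so the lemma applies.

Since $-\log(1-g)\le g+g^2/(2(1-\gamma))$ for $|g|\le\gamma$, the increment of $\psi(u_j,u_j^\circ)$ is at most

$$-g_j\big(u_j^2-(u_j^\circ)^2\big)+\tfrac12(\Delta u_j)^2+\frac{(u_j^\circ)^2g_j^2}{2(1-\gamma)}.$$

The same bound holds for $v_j$, with $-g_j$ in place of $g_j$. Because $|\Delta\xi|^2=\eta^2\kappa\|p_t\|^2$, the increment of $|\xi-\xi^\circ|^2$ equals

$$-2\eta\langle p_t,z-z^\circ\rangle+\tfrac12|\Delta\xi|^2+\tfrac12\eta^2\kappa\|p_t\|^2.$$

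Add these contributions. As $\theta^\circ$ interpolates, the first-order terms sum to $-2\eta\langle p_t,r_t\rangle$. The last terms sum to at most $\eta^2\langle p_t,\mathcal K(\theta^\circ)p_t\rangle/(2(1-\gamma))$. Therefore

$$D(\theta_{t+1})-D(\theta_t)\le-2\eta\langle p_t,r_t\rangle+\tfrac12|\Delta\theta_t|^2+\frac{\eta^2\lambda(\theta^\circ)}{2(1-\gamma)}\|p_t\|^2.\tag{7}$$

Let $E=D-\eta H/(2-\gamma)$. Apply Lemma B.1, (2), and $2-\frac2{2-\gamma}\ge1-\gamma$ to obtain

$$E(\theta_{t+1})\le E(\theta_t)-\delta\eta\langle p_t,r_t\rangle.\tag{8}$$

By (2), $\eta H\le\frac\gamma2|w|^2+\eta\tau(\|z\|+\|y\|)$. On the other hand,

$$D\ge\tfrac12|w|^2+|\xi-\xi^\circ|^2-C\log(2+|w|).$$

Since $\gamma<1$, the function $E$ is bounded below and has bounded sublevel sets. So the iterates are bounded and $\sum_t\langle p_t,r_t\rangle<\infty$. As $\langle p_t,r_t\rangle=\min\{\|r_t\|^2,\tau\|r_t\|\}$, we get $\sum_t\|r_t\|^2<\infty$. Summing (8), and using $H_t\to0$ and $D\ge0$, proves (3).

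Each step multiplies $u_jv_j$ by $1-g_j^2$, and these $g_j^2$ are summable by (3). Thus $m_j\ge2|u_jv_j|$ stays bounded away from zero. It follows that $\mathcal K_t$ is uniformly invertible on its range. That range is $\mathbb R^n$ if $\kappa>0$ and the span of the features otherwise, and it contains every $r_t$. All these bounds remain uniform as $\tau$ decreases, and locally uniform in $\theta_0$.

**Homogeneous head.** Choose $\xi^\circ$ so that $z^\circ=y$, and now let $D=|w|^2/L+|\xi-\xi^\circ|^2$. By Euler's identity, the increment of $|w|^2/L$ is

$$-2\eta\langle p_t,h_w(X)\rangle+|\Delta w|^2/L.$$

Since $L\ge2$, inequality (7) holds with $\kappa$ in place of $\lambda(\theta^\circ)$.

Fix $\gamma\in(0,1)$ with $\eta\kappa<2(1-\gamma)^2$. Let $D_0$ bound $D$ on the initializations, and let $\Omega=\{D\le D_0+2\}$, a compact convex set. For small $\tau$:

- one step from $\{D\le D_0+1\}$ stays in $\Omega$;
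- the hypothesis of Lemma B.1 holds on $\Omega$;
- $\eta H\le1$ on $\Omega$.

By induction, (8) holds at every step and $D(\theta_t)\le E(\theta_0)+1\le D_0+1$. Again $\sum_t\|r_t\|^2<\infty$, and here $\mathcal K_t\succeq\kappa I$.

**Convergence of the parameters.** In both cases let $J_t^+=J_t^*\mathcal K_t^{-1}$, with the inverse taken on the range, and let $N_t=\theta_t-J_t^+r_t$. Because $\Delta\theta_t$ lies in the range of $J_t^*$, we have $J_t^+J_t\Delta\theta_t=\Del\theta_t$. Hence

$$N_{t+1}-N_t=-J_t^+(r_{t+1}-r_t-J_t\Delta\theta_t)-(J_{t+1}^+-J_t^+)r_{t+1}=O\big(\|r_t\|^2+\|r_{t+1}\|^2\big).$$

So $N_t$ converges. Since $r_t\to0$, the iterates converge to an interpolant. ∎

### B.3 The stopping point (Theorem 4.1)

Constants in this section do not depend on $\tau$, which is taken small.

We use the following result (Falconer, 1983; see also Li et al., 2022). For a $C^\infty$ network, the set $U$ of points whose GF converges to an interpolant with invertible $\mathcal K$ is open, and the limit map $\Pi$ is $C^\infty$ on $U$. It satisfies $D\Pi\,\nabla\mathcal L=0$ on $U$, and $D\Pi=P$ at these interpolants.

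Near a compact set of such interpolants, GF reduces $\|r\|$ exponentially, so $|\theta-\Pi(\theta)|=O(\|r(\theta)\|)$. Also, $\Delta\theta_t$ is parallel to $\nabla\mathcal L(\theta_t)$. On compact subsets of $U$ this gives

$$\Pi(\theta_{t+1})-\Pi(\theta_t)=\tfrac12D^2\Pi(\theta_t)[\Delta\theta_t,\Delta\theta_t]+O(|\Delta\theta_t|^3).\tag{9}$$

**Lemma B.2 (Confinement and stopping).** *Let $\Omega$ be a compact set on which $\mathcal K$ is invertible. There are $c,C_0,C_1>0$ such that, for small $\tau$ and $\theta_t\in\Omega$:*

*(i) $\|r_{t+1}\|\le\max\{\|r_t\|-c\tau,\ C_0\tau\}$.*

*(ii) If $\|r_t\|\le C_0\tau$ and $\lambda(\theta_t)\le2/\eta-\zeta$, where $C_1\sqrt\tau\le\zeta\le1$, then the run converges to an interpolant within $O(\tau/\zeta)$ of $\theta_t$.*

*Proof.* Work on a compact neighbourhood of $\Omega$ where $\mu I\preceq\mathcal K\preceq MI$. There $|\Delta\theta_t|=O(\|p_t\|)$, and

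$$r_{t+1}=(I-\eta c_t\mathcal K_t)r_t+O(\|p_t\|^2).\tag{10}$$

(i) Suppose $\|r_t\|\ge\tau\max\{1,\eta M^2/\mu\}$. The main term in (10) then has squared norm at most

$$\|r_t\|^2-2\eta\tau\mu\|r_t\|+\eta^2\tau^2M^2\le(\|r_t\|-\eta\tau\mu/2)^2,$$

and the remainder is $O(\tau^2)$. Otherwise $\|r_{t+1}\|=O(\tau)$. We take $C_0\ge1$.

(ii) By (i), $c_t\ge1/C_0$ from now on, as long as the run stays in the neighbourhood. While also $\lambda\le2/\eta-\zeta/2$, the matrix in (10) has spectrum in $[-1+\eta\zeta/2,\ 1-\eta\mu/C_0]$. Each step then multiplies $\|r\|$ by at most $1-c\zeta+O(\tau)$. The path length is $O(\tau/\zeta)$, so $\lambda$ changes by less than $\zeta/2$ if $C_1$ is large. Both conditions therefore persist forever. ∎

**Entry.** We claim that at some time $T_1=O(1/\tau)$,

$$\|r_{T_1}\|\le C_0\tau,\qquad|\theta_{T_1}-\theta_F|=O(\tau).\tag{11}$$

While $\|r\|>\tau$, iteration (1) is Euler's method with step $\tau$ for the field $-\eta J^*r/\|r\|$. This field is smooth away from $r=0$ and has the orbits of GF. So for fixed $\rho>0$ the run enters the $\rho$-ball around $\theta_F$ within $O(1/\tau)$ steps, staying in a compact subset of $U$.

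Lemma B.2(i) then brings the residual below $C_0\tau$ in $O(\rho/\tau)$ more steps. Their total length is $O(\rho)$, so for small $\rho$ they stay in a fixed ball where the lemma applies. By (9), each step changes $\Pi$ by $O(\tau^2)$. Thus $\Pi(\theta_{T_1})=\theta_F+O(\tau)$, which gives (11).

**Parts (a) and (b).** Part (a) follows from (11) and Lemma B.2(ii), with $\zeta$ constant.

For (b), Section B.2 confines the run to a compact set that is independent of $\tau$ and on which $\mathcal K$ is invertible. (If $\kappa=0$, invertibility at $\theta_F$ means that the features span $\mathbb R^n$.) At time $T_1$ the sharpness exceeds $2/\eta$. If it later drops to $2/\eta-C_1\sqrt\tau$, the first such drop undershoots by $O(\tau)$. Lemma B.2(ii) then allows only $O(\sqrt\tau)$ further motion.

**Part (c).** The transport is a nonconstant gradient flow, so $P\nabla\lambda\ne0$ along it. It extends to $[0,s_*+2s_0]$ for some $s_0>0$, with $\frac d{ds}\lambda(\vartheta(s))\le-c$. Shrinking $s_0$ and $c$ if needed, choose a compact neighbourhood $\Omega\subset U$ of this curve on which

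$$\mathcal K\succeq cI,\qquad\lambda_2\le2/\eta-c,\qquad\lambda-\lambda_2\ge c.$$

We measure time by the clock

$$s_t=\frac{\eta^2}4\sum_{i=T_1}^{t-1}\|p_i\|^2.$$

This clock nearly stands still whenever the oscillation dies down. That is why we need no lower bound on its amplitude, and hence no noise. The estimates below hold until the run leaves $\Omega$ or $s_t$ exceeds $s_*+s_0$. During that time $\|r_t\|\le C_0\tau$ and $c_t\ge1/C_0$.

*Alignment.* Let $e_t$ be a unit top eigenvector of $\mathcal K_t$, let $Q_t$ project orthogonally to it, and let $a_t=\|Q_tr_t\|$. The eigengap gives $\|Q_{t+1}-Q_t\|=O(\|p_t\|)$. By (10),

$$a_{t+1}\le(1-c')a_t+C\tau\|p_t\|.$$

Since $a_{T_1}=O(\tau)$ and $\sum\|p_t\|^2=O(1)$, Young's convolution inequality gives $\sum a_t^2=O(\tau^2)$. Hence $\sum a_t\|p_t\|=O(\tau)$.

*Drift.* At an interpolant, $q=J^*e/\sqrt\lambda$ is a unit top eigenvector of $\nabla^2\mathcal L$. Differentiating $D\Pi\,\nabla\mathcal L=0$ twice along $q$ gives

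$$2\lambda\,D^2\Pi[q,q]=-P\nabla^3\mathcal L[q,q]=-P\nabla\lambda.$$

The last equality is the derivative formula for a simple eigenvalue, taken along the interpolants.

Now $\Delta\theta_t=\pm\eta\|p_t\|J_t^*e_t+O(a_t)$, and $\bar\theta_t=\Pi(\theta_t)$ is within $O(\tau)$ of $\theta_t$. So (9) becomes

$$\bar\theta_{t+1}-\bar\theta_t=-(s_{t+1}-s_t)P\nabla\lambda(\bar\theta_t)+O\big(a_t\|p_t\|+\tau\|p_t\|^2\big).$$

This is Euler's method for the transport, with steps $O(\tau^2)$ and total error $O(\tau)$. Gronwall's inequality and (11) give

$$\theta_t=\vartheta(s_t)+O(\tau).\tag{12}$$

In particular the run cannot leave $\Omega$ before the clock passes $s_*+s_0$.

*Stopping.* Let $C_2$ be a large constant. If $s_t$ ever exceeds $s_*+C_2\sqrt\tau$, then at the first such time (12) gives $\lambda(\theta_t)\le2/\eta-C_1\sqrt\tau$. Lemma B.2(ii) then finishes the proof.

Otherwise $\sum\|p_t\|^2<\infty$. Then $\bar\theta_t$ converges by (9), and $r_t\to0$, so $\theta_t$ converges to an interpolant. If this limit is stable, (12) forces $s_\infty\ge s_*-O(\tau)$. Hence $|s_\infty-s_*|=O(\sqrt\tau)$, and (12) gives the claim. ∎

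### B.4 The transport is a regularization path (Theorem 5.1)

**Form of the curve.** Since $\mathcal K\succeq\kappa I$, the residual of GF decays exponentially. Along GF,

$$u_j'=u_j\langle\phi_j,\nu'\rangle,\qquad v_j'=-v_j\langle\phi_j,\nu'\rangle,\qquad z'=\kappa\nu',$$

with $\nu'=-r$ and $\nu(0)=0$. Therefore $\nu$ converges and $\theta_F$ exists.

Put $q_j=\langle\phi_j,e\rangle$, where $e$ is a unit top eigenvector of $\mathcal K$. The gradient $\nabla\lambda$ has components $2q_j^2u_j$ and $2q_j^2v_j$, and vanishes on the tail. The transport has the form $\vartheta'=-\nabla\lambda+J^*\nu'$ for some $\nu'$. Continue $\nu$ from the end of GF, and put $\omega_j=4\int q_j^2\,ds$ and $\alpha_j=\alpha e^{-\omega_j}$. Integration gives

$$\beta_j=\alpha_j\sinh(2\langle\phi_j,\nu\rangle),\qquad m_j=2\sqrt{\beta_j^2+\alpha_j^2},\qquad z=\kappa\nu.$$

Because $z=y-\Phi\beta$,

$$\langle\phi_j,y-\Phi\beta\rangle=\frac\kappa2\operatorname{arsinh}(\beta_j/\alpha_j).\tag{13}$$

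This is the optimality condition of the convex problem (5). It also gives $\langle z,\Phi\beta\rangle\ge0$, so $\|z\|\le\|y\|$ and $\|\Phi\beta\|\le\|y\|$.

**Only the coherent mode reaches the ceiling.** Consider a point of the curve with $2/\eta\le\lambda\le\Lambda_F$, and let $S=\sum_jm_j$. Note that $\chi\le\epsilon/2$. Testing $\mathcal K$ on $\mathbf 1$ gives

$$(1-\chi)^2S\le\lambda,\tag{14}$$

so $S\le2\Lambda_F$.

By (4), $\|\phi_j-\mathbf 1\|\le2$ and $|\langle\phi_j-\mathbf 1,\Phi\beta\rangle-\beta_j|\le2\chi|\beta|_1\le\chi S$. Hence $|\beta_j|\le2\|y\|+\chi S$. Write the Gram matrix of the features as $\mathbf 1\mathbf 1^\top+B$. Using $m_j\le2|\beta_j|+2\alpha$,

$$\max_j\sum_im_i|B_{ij}|\le\max_jm_j+\chi S\le4\|y\|+2\alpha+6\chi\Lambda_F\le6\epsilon/\eta.\tag{15}$$

Let $M=\operatorname{diag}(m_j)$. The nonzero spectrum of $\mathcal K-\kappa I$ is that of $M^{1/2}(\mathbf 1\mathbf 1^\top+B)M^{1/2}$. The first summand has rank one and eigenvalue $S$. The second is symmetric and similar to $BM$, so (15) bounds its norm. Weyl's inequality gives

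$$|\lambda-S|\le7\epsilon/\eta,\qquad\lambda_2\le7\epsilon/\eta.\tag{16}$$

The curve thus stays in a compact set, with an eigengap, for as long as $\lambda\ge2/\eta$. Along it,

$$\frac d{ds}\Big(\frac S2+\frac{\|z-y\|^2}\kappa\Big)=-2\sum_jm_jq_j^2+2\langle r,\nu'\rangle=-2(\lambda-\kappa)\le-\frac2\eta.$$

So it reaches $\lambda=2/\eta$ in finite time, and Theorem 4.1(c) applies.

**Part (a).** The eigenvector equation reads

$$(\lambda-\kappa)q_j=\sum_im_iq_i+\sum_im_iB_{ij}q_i.$$

With (15) and $\lambda-\kappa\ge1/\eta$, it gives $|q_i-q_j|\le12\epsilon\max_l|q_l|$. Therefore $q_i^2\ge(1-24\epsilon)q_j^2$ for all $i,j$, and integration gives the claim about $\omega$. The remaining claim follows from (16) at the contact point.

**Part (b).** Put $\zeta=\|y\|/\kappa\le1$ and $x_j=\operatorname{arsinh}(\hat\beta_j/\alpha_j)$. By (13), $|x_j|\le4\zeta$. Equation (13) is the ridge optimality condition with

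$$\varrho_j=\frac\kappa{2\alpha_j}\,\frac{x_j}{\sinh x_j}=\frac\kappa{2\alpha_j}e^{O(\zeta^2)}.$$

By (a), $\eta\sum_j\alpha_j=e^{O(\epsilon+\zeta^2)}$. Since $\eta\alpha\le1$, this forces $\min_j\omega_j=O(\log(2d))$. Part (a) then gives $|\omega_i-\omega_j|=O(\epsilon\log(2d))$. Hence $\alpha_j=(\eta d)^{-1}\exp O(\epsilon\log(2d)+\zeta^2)$, as required.

**Part (c).** Let $\rho_j=(\hat\beta_j^2+\alpha_j^2)^{1/2}\le2/\eta$. The norm bound follows from $|\hat\beta_j|\le\rho_j$ and (a). We have

$$|x_j|=\omega_j+\log\frac{|\hat\beta_j|+\rho_j}\alpha\le\omega_j+\log_+\frac4{\eta\alpha}.$$

Since $\omega e^{-\omega}\le1/e$ and $a\log(a/\alpha)\ge-\alpha/e$, we also have

$$\hat\beta_jx_j\ge\omega_j(\rho_j-\alpha_j)+|\hat\beta_j|\log(|\hat\beta_j|/\alpha)\ge\omega_j\rho_j-\alpha.$$

For $b$ as in the statement, (a) gives $|b|_1\max_j\omega_j\le\sum_j\omega_j\rho_j$. By (13),

$$2\langle y-\Phi\hat\beta,\Phi(b-\hat\beta)\rangle=\kappa\sum_jx_j(b_j-\hat\beta_j)\le\kappa\Big(\alpha d+\frac1\eta\log_+\frac4{\eta\alpha}\Big).$$

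Expanding $\|y-\Phi b\|^2$ around $\hat\beta$ gives (6). ∎

### B.5 Test error (Theorem 5.2)

Write $\Delta=\beta-\beta^*$, so that $\mathcal R=|\Delta|^2+(\sum_j\Delta_j)^2$. With probability tending to one, Gaussian concentration and a union bound give (4) with $\chi=C\ell$, together with

$$\|\varepsilon\|^2=\sigma^2+o(1),\qquad\max_j|\langle\phi_j,\varepsilon\rangle|\le C\ell,\qquad\|y-\bar y\mathbf 1\|\le C.$$

Here $\bar y=\sum_j\beta_j^*$, so $|\bar y|\le\sqrt k$.

Raskutti et al. (2010, Theorem 1) show that an $n\times d$ standard Gaussian matrix $Z$ satisfies $\|Zb\|\ge\frac14|b|-9\ell|b|_1$ for all $b$, with probability at least $1-Ce^{-cn}$. Apply this to the part of $\Phi$ orthogonal to $\mathbf 1\in\mathbb R^n$, which is a standard Gaussian matrix with $n-1$ rows. Also $|\langle\mathbf 1,\Phi\Delta\rangle-\sum_j\Delta_j|\le\chi|\Delta|_1$. Together these give, for all $\beta$,

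$$\mathcal R\le C\big(\|\Phi\Delta\|^2+\ell^2|\Delta|_1^2\big).\tag{17}$$

Below, $o_\kappa(1)$ denotes a term that tends to zero with $\kappa$ at fixed $(n,d,\alpha)$, uniformly over these events and the stated rates and initializations.

**Part (a).** We have $\|\phi_j\|\le2$, so $\gamma\le1/4$. Take the interpolant with $\beta^\circ=\beta^*$, $m_j^\circ=2|\beta_j^*|$ and $z^\circ=\varepsilon$. Its sharpness is at most $\kappa+8\sqrt k\le1/(2\eta)$. Theorem 3.1 therefore applies with $\delta\ge1/3$, and $\kappa D(\theta_0)=\|\varepsilon\|^2+o_\kappa(1)$.

By Lemma 2.1 the limit $(u,v,z)$ is stable for almost every initialization. Inequality (14) holds at every parameter value, so $\sum_jm_j\le4/\eta$ and $|\Delta|_1\le3/\eta$.

Let $g_{j,t}=\eta\langle\phi_j,p_t\rangle$ and $\nu=-\eta\sum_tp_t=(z-z_0)/\kappa$, where $\|z_0\|\le\sqrt\kappa$. By (3), $\sum_tg_{j,t}^2\le12\eta D(\theta_0)$. For $|g|\le1/4$ we have $-g-g^2\le\log(1-g)\le-g$. Summing over the run,

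$$\langle\phi_j,\nu\rangle-12\eta D(\theta_0)\le\log(u_j/u_{j,0})\le\langle\phi_j,\nu\rangle.$$

The same holds for $v_j$, with $-\nu$ in place of $\nu$. The left inequalities, multiplied by $\kappa$, give

$$|\langle\phi_j,z\rangle|\le12\eta\|\varepsilon\|^2+o_\kappa(1).$$

The right inequalities give

$$2\beta_j\langle\phi_j,\nu\rangle\ge u_j^2\log\frac{u_j}{u_{j,0}}+v_j^2\log\frac{v_j}{v_{j,0}}\ge-(u_{j,0}^2+v_{j,0}^2),$$

and hence $\beta_j\langle\phi_j,z\rangle\ge-o_\kappa(1)$.

Use the first of these bounds on the support of $\beta^*$ and the second off it. Since $\Phi\Delta=\varepsilon-z$,

$$\|\Phi\Delta\|^2=\langle\varepsilon,\Phi\Delta\rangle-\langle z,\Phi\Delta\rangle\le C\ell/\eta+C\eta\sqrt k\,|\Delta|+o_\kappa(1).$$

Insert this in (17), and use $|\Delta|\le\sqrt{\mathcal R}$ and $\ell\le\eta$. For small $\kappa$ this gives the claim.

**Part (b).** Along GF put $\zeta=2\alpha\nu$, and rescale time by $2\alpha$. With $(\Phi^*\zeta)_j=\langle\phi_j,\zeta\rangle$,

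$$\beta=\alpha\sinh(\Phi^*\zeta/\alpha),\qquad\zeta'=y-\Phi\beta-\kappa\zeta/(2\alpha).$$

This flow contracts at rate at least $\lambda_{\min}(\Phi\Phi^*)>0$. As $\alpha\to\infty$ its field converges locally uniformly to $y-\Phi\Phi^*\zeta$. So $\beta$ converges, uniformly in time, to the solution of $\beta'=\Phi^*(y-\Phi\beta)$ with $\beta(0)=0$. It suffices to treat this linear flow.

*All times.* The solution lies in the row space of $\Phi$. That space projects onto a uniformly random $n$-dimensional subspace of $\mathbf 1^\perp\subset\mathbb R^d$. Its squared distance from $\beta^*\in\mathbf 1^\perp$ is therefore at least $1-n/d-o(1)$.

*Plateau.* Let $d=2n$. The limit is the projection of $\beta^*$ onto the row space, plus a vector $b_\varepsilon$ in that space with $\Phi b_\varepsilon=\varepsilon$. For the centered noise $\varepsilon^\circ$, we have $\|\varepsilon^\circ\|^2\le|\Phi^*\varepsilon^\circ|\,|b_\varepsilon|$ and $|\Phi^*\varepsilon^\circ|^2=2\sigma^2+o(1)$. Hence $|b_\varepsilon|^2\ge\sigma^2/2-o(1)$. By orthogonality, $\mathcal R\ge(1+\sigma^2)/2-o(1)\ge1-o(1)$.

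*First dip.* Write $\beta=b_0\mathbf 1/\sqrt d+b$ with $b\perp\mathbf 1$, so that $\Phi\beta=b_0a+Wb$. With probability tending to one,

$$\|W\|_{\rm op}\le C,\qquad\|a\|^2\sim d,\qquad\langle a,y\rangle=o(\|a\|),\qquad\langle W\beta^*,y\rangle=1+o(1).$$

The residual is bounded by $\|y\|$, so $|b(t)|\le Ct$. The equation $b_0'=\langle a,y-Wb\rangle-\|a\|^2b_0$ then gives $\|a\||b_0|\le Ct+o(1)$. Consequently

$$(b\cdot\beta^*)'=\langle W\beta^*,y-\Phi\beta\rangle\ge1-Ct-o(1).$$

At bounded times it follows that

$$\mathcal R=|b-\beta^*|^2+(1+d)b_0^2\le1-2t+Ct^2+o(1).$$

For a small constant $t$ this is below $1-c$.

**Part (c).** We first bound $\Lambda_F$. On zero-sum vectors supported on $2n$ fixed coordinates, $\Phi$ acts as an $n\times(2n-1)$ standard Gaussian matrix. Its least singular value is at least $c\sqrt n$ with probability tending to one. So $\varepsilon$ is the image of such a vector with bounded Euclidean norm. Adding $\beta^*$ gives $b$ with $\Phi b=y$ and $|b|_1\le C\sqrt n$.

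The head $\beta_F$ of $\theta_F$ minimizes (5) with $\alpha_j=1/d$. Compare it with $b$, and apply Jensen's inequality to its penalty:

$$\frac{\|y-\Phi\beta_F\|^2}\kappa+\int_0^{|\beta_F|_1}\operatorname{arsinh}x\,dx\le C\sqrt n\log d.$$

As $\log d=O(\log n)$, this gives $|\beta_F|_1\le C\sqrt n$. Hence $\Lambda_F\le C\sqrt n$ and $\chi\Lambda_F\le C\sqrt{\log d}$.

For small $\kappa$ the same inequality gives $\langle\varepsilon,\Phi\beta_F\rangle\ge\sigma^2/2$, so $|\beta_F|_1\ge c/\ell$. By (14), $\Lambda_F\ge c/\ell\gg1/\eta$. Thus $\eta>\eta_c$.

The label mean $\bar y$ may be large, so we use a refinement of Section B.4. Besides compactness and part (b), that proof used $\|y\|$ only to bound $|\beta_j|$. Here a better bound is available. Write $\Phi^\circ\beta$, $z^\circ$ and $y^\circ$ for the centered parts of $\Phi\beta$, $z$ and $y$, and put $\mu=\langle\mathbf 1,z\rangle$. Consider the transport up to its first contact, or up to the first time that $\|\Phi^\circ\beta\|$ reaches a large constant $C_3$. It starts below this level, because $\|y^\circ\|\le C$ and $\|y-\Phi\beta_F\|=o_\kappa(1)$.

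On this part of the curve,

$$|\beta_j|\le2\|\Phi^\circ\beta\|+\chi\|y\|+\chi S\le2C_3+o(1)+\chi S.$$

So (15), (16) and the comparison of the $\omega_j$ hold with $\epsilon=C_4\eta\sqrt{\log d}$, where $C_4$ does not depend on $A$. Take $A\ge100C_4$. Then $\epsilon\le1/100$ and $|\beta^*|_1\le(1-28\epsilon)/\eta$.

At every such point $\sum_j\rho_j\ge(1-4\epsilon)/\eta$ and $\rho_j\le\Lambda_F$. The proof of (6) therefore applies with $b=\beta^*$ and an $o_\kappa(1)$ remainder:

$$\|y-\Phi\beta\|^2+\|\Phi\Delta\|^2\le\|\varepsilon\|^2+o_\kappa(1).\tag{18}$$

In particular $\|\Phi^\circ\beta\|\le\|y^\circ\|+\|\varepsilon\|+o_\kappa(1)<C_3$. So the level $C_3$ is never reached. The transport makes contact, Theorem 4.1(c) applies, and (18) holds at the contact point.

There $|\hat\beta|_1\le(1+4\epsilon)/\eta\le|\beta^*|_1+C\sqrt{\log d}$. Sparsity of $\beta^*$ gives

$$|\Delta|_1\le2\sqrt k\,|\Delta|+C\sqrt{\log d}.$$

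Expanding (18) gives $\|\Phi\Delta\|^2\le C\ell|\Delta|_1+o_\kappa(1)$. Also $\ell|\Delta|_1\le3\ell/\eta=o(1)$. For small $\kappa$, (17) now yields

$$\mathcal R\le C\ell\big(\sqrt{k\mathcal R}+\sqrt{\log d}\big).$$

Hence $\mathcal R\le C(k+\sqrt n)(\log d)/n$ at the contact point. Theorem 4.1(c) and Lemma 2.1 transfer this bound to the limit of (1) for small $\tau$. ∎
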